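\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\lse}{\operatorname{lse}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\Gap}{\mathrm{Gap}}
\newtheorem{assumption}{Assumption}
\newtheorem{eg}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Global Convergence of Continuous-time Risk-sensitive q-Learning with Controlled Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a globally convergent q-learning algorithm with function approximation for nonlinear controlled diffusions whose drift, volatility and rewards are all unknown. The state may have any dimension, the action may affect the volatility, some coordinates may be free of noise, and the risk sensitivity coefficient is arbitrary. I first show that the usual iteration can be repelled by the optimal solution, even on-policy. Two changes remove the instability. The test functions are weighted exponentially in time, and the part of the q-function that is visible in the quadratic variation of the state is measured along the trajectory. After $N$ episodes, the average squared error is $O(N^{-1/2})$ plus approximation and discretization errors, uniformly in the number of features. For finitely many features the rate improves to $1/N$. No stability condition on the iteration and no Bellman completeness are assumed. The result covers wide neural networks, and it extends to drift and volatility ambiguity beyond the Kullback--Leibler divergence. The constants grow exponentially with the horizon, which I show no algorithm can avoid.
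\end{abstract}

{\small\textbf{\textit{Keywords:}} risk-sensitive control, continuous-time reinforcement learning, q-learning, controlled volatility, stochastic approximation, model ambiguity}

\section{Introduction}

Continuous-time reinforcement learning (RL) seeks to control a diffusion from observed trajectories, without knowing its coefficients. In the entropy-regularized framework of Wang et al.\ (2020), the main tool is the q-learning theory of Jia and Zhou (2023). It characterizes the optimal value function and q-function by a martingale condition, which one then tries to enforce by stochastic approximation. Jia (2024) shows that the exponential risk-sensitive objective needs only one more term, the quadratic variation (QV) of the value process.

A martingale condition identifies the solution, but it does not say whether the iteration finds it. Jia (2024) proves convergence for Merton's problem with constant coefficients and leaves general models open. There is reason for doubt, since temporal difference (TD) methods with function approximation can diverge in discrete time (Baird, 1995). Controlled volatility is the hardest case, because the q-function then depends on the Hessian of the value function. It is also the typical case in portfolio choice. Ma et al.\ (2026) describe convergent learning for such problems in several dimensions as open even when the volatility is known.

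The main contribution of this paper is a global convergence theorem that includes this case. The algorithm makes one TD update per episode, with the same step size for the actor and the critic. From any initial parameters,
\[
\text{average squared error}\ \le\ Ce^{\kappa T}\big(N^{-1/2}+\text{approximation error}+\text{discretization error}\big)
\]
after $N$ episodes of length $T$. The constants do not depend on the number of features or on the time step. The function classes need to approximate only the optimal solution.

Two modifications make this possible. The first multiplies the test functions by $e^{-\kappa(T-t)}$. This suffices, on-policy and off-policy, when the action only shifts the drift in the directions of the noise. It does not suffice for controlled volatility, where a fitted q-function can act like a negative variance. The second modification uses a special property of diffusions. When actions are resampled at high frequency, a short piece of the trajectory reveals the current volatility of \emph{every} action. The second-order part of the q-function can therefore be measured, and it need not be fitted. With both changes, the mean update is strongly monotone up to discretization error.

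The second contribution concerns another question of Jia (2024): how to conduct RL under ambiguity that is not measured by the Kullback--Leibler (KL) divergence. The same measurements allow the QV penalty to be replaced by a general penalty on the gradient and Hessian of the value function. The convergence theorem continues to hold.

\subsection*{Related literature}

The closest work is Mou (2026). For discounted, risk-neutral problems with uncontrolled, uniformly elliptic noise, he proves that the Bellman operator is positive definite in a Sobolev norm. He deduces oracle inequalities for a batch regression algorithm whose advantage function is centered at the behavior policy. The drift-control case of my Proposition~\ref{prop:mono} is a finite-horizon, risk-sensitive relative of his inequality.

Tang and Zhou (2024) bound the error of q-learning for drift control under additional assumptions on the stochastic approximation dynamics. Ma et al.\ (2026) take the volatility as known and allow it to be controlled in one dimension. Huang et al.\ (2024) treat a class of linear-quadratic problems, and Blanchet et al.\ (2026) a parametric drift with constant covariance. Bayraktar et al.\ (2026) analyze Q-learning on a discretized model. When the model is known, policy iteration has recently been shown to converge with controlled diffusion (arXiv:2612.40236).

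Several ingredients are borrowed. The link between TD learning and quadratic forms is due to Tsitsiklis and Van Roy (1997) and Ollivier (2018). Sutton et al.\ (2016) stabilize off-policy TD by reweighting. Exponential time weights are standard in energy estimates for parabolic equations and backward stochastic differential equations (El Karoui et al., 1997). Spot volatility estimates are classical (Jacod and Rosenbaum, 2013), and Zhu (2024) uses state increments to approximate the generator in RL. The passage from monotonicity to rates follows Nemirovski et al.\ (2009).

\subsection*{Structure of the paper}
Section~\ref{sec:setup} states the problem and the assumptions. Section~\ref{sec:main} gives the counterexamples, the algorithm and the convergence results. Section~\ref{sec:ext} treats general ambiguity and faster rates, Section~\ref{sec:app} gives applications, and Section~\ref{sec:disc} discusses limitations. The Appendix contains the proofs.

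\section{Problem Formulation}\label{sec:setup}

I write $\circ$ for the inner product and $|\cdot|$ for the norm of vectors, matrices and elements of a Hilbert space. The action set $\A$ is a cube $[0,1]^m$ or a finite set, in which case $m=0$. The measure $\dd a$ is the uniform probability on $\A$. For a temperature $\lambda>0$, let $\lse(H)=\lambda\log\int e^{H(a)/\lambda}\dd a$.

Fix $B\ge1$. A measurable function $\varphi$ belongs to $\Lip_B$ if $|\varphi|\le B$ and
\[
|\varphi(t,x,a)-\varphi(s,y,a)|\le B\big(|x-y|+|t-s|^{1/2}\big).
\]

\subsection{The control problem}

The state $X_t\in\mathbb R^d$ follows $\dd X_t=b(t,X_t,a_t)\dd t+\sigma(t,X_t,a_t)\dd W_t$. Put $\Sigma=\sigma\sigma^\top$ and $\mathcal L^a=\partial_t+b\circ\nabla+\frac12\Sigma\circ\nabla^2$. Actions are drawn from a density $\pi$, and the objective is
\begin{equation}\label{eq:obj}
\frac1\epsilon\log\E\exp\Big\{\epsilon\Big[\int_0^T\big(r(t,X_t,a_t)-\lambda\log\pi_t(a_t)\big)\dd t+h(X_T)\Big]\Big\}.
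\end{equation}
Here $\epsilon\in\mathbb R$, and $\epsilon=0$ means the expected total reward. Jia (2024, Theorems 1 and 2) identifies the optimal value $J^*$ and the optimal policy $\pi^*=e^{q^*/\lambda}$ through
\begin{equation}\label{eq:hjb}
q^*=\mathcal L^aJ^*+r+G(\Sigma,\nabla J^*,\nabla^2J^*),\qquad \lse(q^*)=0,\qquad J^*(T,\cdot)=h,
\end{equation}
where $G(\Sigma,z,M)=\frac\epsilon2z^\top\Sigma z$ is the QV penalty. The argument $M$ will be used in Section~\ref{sec:robust}. The target of learning is the solution of \eqref{eq:hjb}.

\begin{assumption}\label{as:model}
The functions $b,\sigma,r$ belong to $\Lip_B$. Equation \eqref{eq:hjb} has a solution $J^*\in C^{1,2}$ with $\partial_tJ^*,\nabla J^*,\nabla^2J^*\in\Lip_B$.
\end{assumption}

\subsection{The learning problem}

An episode uses a grid $t_k=k\Delta$, $0\le k\le K=T/\Delta$. It starts from a law $\nu$ with finite second moment. At $t_k$ the agent sees $X_k=X_{t_k}$, draws $a_k$ from a known \emph{behavior policy} $\mu(\cdot|t_k,X_k)$, and holds this action until $t_{k+1}$. The agent also sees a reward $r_k$, with conditional mean $r(t_k,X_k,a_k)$ and conditional variance at most $B^2$, and finally $h(X_K)$. No simulator is available.

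The behavior policy may depend on earlier episodes. The next assumption must hold in every episode, conditionally on the earlier ones.

\begin{assumption}\label{as:data}
For some $\Lambda\ge1$, $\Lambda^{-1}\le\mu\le\Lambda$. In addition, one of the following holds.

\emph{Case I (drift control).} The volatility does not depend on $a$, and $b=b_0(t,x)+\sigma(t,x)b_1(t,x,a)$ with $b_0\in\Lip_B$ and $|b_1|\le B$. In this case put $\Pi=I$.

\emph{Case II (general control).} For a known orthogonal projection $\Pi$,
\[
\Sigma\preceq B\Pi,\qquad \int\Sigma(t,x,a)\dd a\succeq B^{-1}\Pi .
\]
If $\A$ is a cube, $b$ and $\sigma$ are $B$-Lipschitz in $a$. The policy $\mu$ is $B$-Lipschitz in $x$. Each $X_k$ has a density $\rho_k$ such that $\log\rho_k$ is $B$-Lipschitz.
\end{assumption}

Case I allows any rank of $\sigma$ and a deterministic initial state. In Case II, $\Pi$ projects onto the noisy directions, and the action may steer the other directions as well. The choice $\Pi=0$ is deterministic control. Only the average of $\Sigma$ over actions has to be nondegenerate on the range of $\Pi$.

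The density condition is a form of exploring starts. It holds, for instance, for smooth coefficients, uniformly random actions and a Laplace initial law.

\begin{lemma}\label{lem:density}
Suppose that $\log\rho_0$ is Lipschitz, that $\mu$ does not depend on $x$, and that $b,\sigma$ have bounded $x$-derivatives up to order four. Then $\log\rho_k$ is Lipschitz, with a constant that depends on these bounds, $d$ and $T$, but not on $k$, $\Delta$ or $\mu$.
\end{lemma}

\section{Convergent Risk-sensitive q-Learning}\label{sec:main}

\subsection{Instability of the usual iteration}

Given approximations $J^\theta$ and $q^\psi$, the algorithm of Jia (2024) integrates test functions against
\[
\dd J^\theta+(r-q^\psi)\dd t+\tfrac\epsilon2\dd\langle J^\theta\rangle .
\]
The usual test functions are $\partial_\theta J^\theta$ and $\partial_\psi q^\psi$. The two examples below concern the mean dynamics of this iteration in the limit $\Delta\to0$. In both, the parametrization contains the exact solution.

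\begin{eg}\label{eg:one}
Take one action, $X=W$, $T=1$, $r=0$, $h(x)=x$ and $\epsilon=-4$. Let $J^\theta=J^*+\theta(1-t)(1-\sin x)$. The mean dynamics are $\dot\theta=c_1\theta-c_2\theta^2$ with $c_1,c_2>0$. Every positive initial value converges to the wrong limit $c_1/c_2$, and every negative one diverges.
\end{eg}

\begin{eg}\label{eg:two}
Take $d=T=1$, $b=h=\epsilon=0$, a Laplace initial law and uniform behavior on $\A=\{-1,0,1\}$. The three variances are $1,1,19$. The reward is $r=\lambda\log\pi^*$, where $\pi^*$ gives the actions probabilities $0.9,0.05,0.05$, so that $J^*=0$. With $\phi=j^{-3}(1-t)\cos jx$, let
\[
J^\theta=\theta\phi,\qquad q^\psi=r+\psi a\phi-\lse(r+\psi a\phi).
\]
Multiply the test functions by any continuous weight $w(t)>0$. For all large $j$, the solution $\theta=\psi=0$ is a saddle point of the mean dynamics, whatever the positive learning rates.
\end{eg}

In Example~\ref{eg:two}, the actor in effect regresses the variance on the action and obtains $7+9a$. The mean of this function under $\pi^*$ is negative. The critic is then solving a heat equation in its ill-posed direction.

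\subsection{The realized q-function}

Call $S=(\Sigma,v)$, with $v=(I-\Pi)b$, the \emph{spot characteristics}. They consist of the covariance and the noise-free velocity. Define
\[
\Gamma(S,z,M)=\tfrac12\Sigma\circ M+v\circ z+G(\Sigma,z,M),\qquad f^*=(\Pi b)\circ\nabla J^*+r .
\]
Then $q^*=\partial_tJ^*+f^*+\Gamma(S,\nabla J^*,\nabla^2J^*)$. The actor will fit only $f^*$.

\begin{definition}
A pair of functions $J(t,x)$ and $f(t,x,a)$ is \emph{regular} if $\partial_tJ,\nabla J,\nabla^2J\in\Lip_B$, $f\in\Lip_{3B^2}$ and $|J(T,\cdot)-h|\le B$. With $H=f+\Gamma(S,\nabla J,\nabla^2J)$, its q-function is $q=H-\lse(H)$ and its residual is
\begin{equation}\label{eq:res}
\D=\mathcal L^aJ+r+G(\Sigma,\nabla J,\nabla^2J)-q=\partial_tJ+(\Pi b)\circ\nabla J+r-f+\lse(H).
\end{equation}
\end{definition}

The pair $(J^*,f^*)$ is regular, with q-function $q^*$ and residual zero. Adding a function of $(t,x)$ to $f$ changes neither $q$ nor $\D$.

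In Case I, $\Gamma$ does not depend on $a$, so $q=f-\lse(f)$ can be computed. Put $\hat q_k=q(t_k,X_k,\cdot)$ and $\tau=\Delta^{1/2}$.

In Case II, put $\tau=\Delta^{1/(m+2)}$ and $L=\lceil\Delta^{-1/2}\rceil$. Divide $\A$ into singletons if it is finite, and into cubes of side $1/\lceil\tau^{-1/2}\rceil$ otherwise. Let $\mathcal S$ be a known closed convex subset of $\{0\preceq\Sigma\preceq B\Pi,\ |v|\le B\}$ that contains all values of $S$. For $a$ in a cell $\mathcal C$ and $k\ge L$, let $\hat S_k(a)$ be the projection onto $\mathcal S$ of
\begin{equation}\label{eq:spot}
\frac1{L\Delta}\sum_{i=k-L}^{k-1}\frac{\mathbf 1\{a_i\in\mathcal C\}}{\mu_i(\mathcal C)}\Big((X_{i+1}-X_i)(X_{i+1}-X_i)^\top,\ (I-\Pi)(X_{i+1}-X_i)\Big),
\end{equation}
where $\mu_i$ is the law from which $a_i$ was drawn. For $k<L$, take any point of $\mathcal S$. The \emph{realized q-function} $\hat q_k$ is $q(t_k,X_k,\cdot)$ computed with $\hat S_k$ in place of $S$. It uses only the last $L$ increments of the current episode. No model of $\sigma$ is fitted or stored.

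\subsection{Description of the algorithm}

Let $J^\theta$ and $f^\psi$ be differentiable in their parameters. The parameters range over closed convex subsets $\Theta,\Psi$ of separable Hilbert spaces, each of diameter at most $R$. Fix $\kappa>0$, deterministic learning rates $\alpha_n>0$ and time steps $\Delta_n$. Put $w_k=e^{-\kappa(T-t_k)}$.

\medskip\noindent\textbf{Algorithm 1.} Start from any $(\theta_1,\psi_1)\in\Theta\times\Psi$. For $n=1,2,\dots$:
\begin{enumerate}
\item Run an episode. Compute $J_k=J^{\theta_n}(t_k,X_k)$ and the functions $\hat q_k$ of the pair $(J^{\theta_n},f^{\psi_n})$.
\item Set $\delta_K=h(X_K)-J_K$ and, for $k<K$,
\begin{equation}\label{eq:td}
\delta_k=J_{k+1}-J_k+\big(r_k-\hat q_k(a_k)\big)\Delta+\tfrac\epsilon2(J_{k+1}-J_k)^2 .
\end{equation}
\item With $\varphi^\circ=\varphi-\int\varphi\,\mu\,\dd a$ denoting centering at the behavior policy, set
\[
\xi_n=\sum_{k\le K}w_k\,\partial_\theta J^{\theta_n}(t_k,X_k)\,\delta_k,\qquad
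\zeta_n=\sum_{k<K}w_k\,(\partial_\psi f^{\psi_n})^\circ(t_k,X_k,a_k)\,\delta_k .
\]
\item Update $\theta_{n+1}=\mathrm{Proj}_\Theta(\theta_n+\alpha_n\xi_n)$ and $\psi_{n+1}=\mathrm{Proj}_\Psi(\psi_n+\alpha_n\zeta_n)$.
\end{enumerate}

In Case I one may learn on-policy, since the densities $e^{q/\lambda}$ of regular pairs are uniformly bounded above and below. Then $(\partial_\psi f)^\circ=\partial_\psi q$. If also $J^\theta(T,\cdot)=h$, this is the projected algorithm of Jia (2024) with the usual test functions multiplied by $w_k$.

\begin{assumption}\label{as:param}
All pairs $(J^\theta,f^\psi)$ are regular, and $|\partial_\theta J^\theta|,|\partial_\psi f^\psi|\le B$. There are $(\bar\theta,\bar\psi)\in\Theta\times\Psi$ and a number $\App$ with the following property. For every $(\theta,\psi)$, the tangent pair
\[
\bar J=J^\theta+\partial_\theta J^\theta\circ(\bar\theta-\theta),\qquad \bar f=f^\psi+\partial_\psi f^\psi\circ(\bar\psi-\psi)
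\]
is regular, and in every episode its residual $\bar\D$ satisfies
\[
\E\Big[\big(\bar J(T,X_K)-h(X_K)\big)^2+\sum_{k<K}\Delta\,\bar\D(t_k,X_k,a_k)^2\Big]\le\App .
\]
\end{assumption}

For affine parametrizations the tangent pair is just $(J^{\bar\theta},f^{\bar\psi})$. Then $\App$ bounds the mean squared residual of one member of the class, and it is zero if the class contains $(J^*,f^*)$.

\subsection{Convergence of the algorithm}

For a regular pair, let $u=J-J^*$ and $g=f-f^*$. Its error in a given episode is
\[
\Err=\E\Big[u(0,X_0)^2+\sum_{k<K}\Delta\big(u^2+|\sigma^\top\nabla u|^2+(g^\circ)^2\big)(t_k,X_k,a_k)\Big].
\]
Let $\Err_n$ be the error of $(J^{\theta_n},f^{\psi_n})$ in episode $n$, conditionally on the earlier episodes. Let $\tau_n$ be the value of $\tau$ in that episode.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model}--\ref{as:param} hold. There are constants $\kappa_0$ and $C$, depending only on $B,\Lambda,\lambda,\epsilon$ and, in Case II, on $d$ and $\A$, such that the following holds whenever $\kappa\ge\kappa_0$ and all $\Delta_n\le1/\kappa$.
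\begin{enumerate}
\item[(i)] With $\alpha_n=R/\sqrt N$ and $\Delta_n=\Delta$,
\[
\frac1N\sum_{n=1}^N\E[\Err_n]\le Ce^{\kappa T}\Big(\frac R{\sqrt N}+\App+\tau\Big).
\]
\item[(ii)] Suppose that the parametrization is affine and finite-dimensional, that $J^{\bar\theta}=J^*$, and that $f^{\bar\psi}-f^*$ does not depend on $a$. Suppose also that
\[
\Err_n\ge c_0\big(|\theta_n-\bar\theta|^2+|\psi_n-\bar\psi|^2\big)
\]
for some $c_0>0$ and all $n$. Take $\tau_n\le1/n$ and $\alpha_n=\alpha/n$ with $\alpha\ge Ce^{\kappa T}/c_0$. Then $(\theta_n,\psi_n)\to(\bar\theta,\bar\psi)$ almost surely, with mean squared error $O(1/n)$.
\end{enumerate}
\end{theorem}

The inequality assumed in (ii) holds when the Gram matrices of the critic features and the centered actor features are bounded below. The constant $C$ does not depend on $\kappa$. An agent who does not know $\kappa_0$ may thus take $\kappa=\log\log N$ in (i) for large $N$, at the cost of a factor $(\log N)^T$.

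The theorem rests on one inequality. Within an episode, let
\[
\langle\varphi,\chi\rangle=\sum_{k<K}w_k\Delta\,\E\big[(\varphi\circ\chi)(t_k,X_k,a_k)\big],\qquad \|\varphi\|^2=\langle\varphi,\varphi\rangle .
\]
For regular pairs $P=(J,f)$ and $P'=(J',f')$, put $u=J-J'$, $g=f-f'$, $U_k=\E[u(t_k,X_k)^2]$ and
\[
\En(P,P')=w_0U_0+U_K+\|u\|^2+\|\sigma^\top\nabla u\|^2+\|g^\circ\|^2 .
\]

\begin{proposition}\label{prop:mono}
Let Assumptions~\ref{as:model} and~\ref{as:data} hold. There are $\eta\in(0,1]$, $\kappa_0\ge1$ and $c,C>0$, with the same dependence as in Theorem~\ref{thm:main}, such that for $\kappa_0\le\kappa\le1/\Delta$ the residuals of any two regular pairs satisfy
\[
\langle u+\eta g^\circ,\D-\D'\rangle-U_K\le-c\,\En(P,P')+C\sqrt\Delta .
\]
\end{proposition}

The inequality involves no features. This is why it survives restriction to an arbitrary convex class.

Next I turn to the learned policy. For a regular pair, define
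\[
Z(t,x)=\int(q-q^*)^2(t,x,a)\dd a,\qquad Q=\E\sum_{k<K}\Delta\,Z(t_k,X_k).
\]
Let $V(x)$ be the value of \eqref{eq:obj} from $X_0=x$ when $a_k$ is drawn from $e^{\hat q_k/\lambda}$. This policy can be executed without knowing the model. Put $\Gap(x)=|J^*(0,x)-V(x)|$.

\begin{theorem}\label{thm:policy}
Let Assumptions~\ref{as:model} and~\ref{as:data} hold and $\Delta\le1$. The constants below may also depend on $T$ and $\nu$.
\begin{enumerate}
\item[(a)] In Case I, $Q\le C\,\Err$, and $\int\Gap\,\dd\nu\le C_\gamma(Q^\gamma+\tau)$ for every $\gamma\in(0,1)$.
\item[(b)] In Case II, $Q\le C\sqrt{\Err}$ and $\Gap(x)\le C_x(Q^{2/(d+2)}+\tau)$. If $\Pi=I$, then also $\int\Gap\,\dd\nu\le C(Q+\tau)^{1/2}$.
\item[(c)] In the setting of Theorem~\ref{thm:main}(ii), the $n$-th iterate satisfies $\E[\sup_x\Gap(x)]=O(1/n)$.
\end{enumerate}
\end{theorem}

In particular, on-policy learning in Case I has regret $O(\log N)$ for the objective \eqref{eq:obj} under the conditions of (c). With arbitrary features, $\App=0$ and $\Delta\le1/N$, its regret is at most $N^{1/2+o(1)}$.

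The exponential dependence on the horizon belongs to the problem.

\begin{proposition}\label{prop:lower}
Let $\epsilon=-1$. For every $T\ge2$ there are two Case I models with $X_0=0$ and a common one-parameter affine class that satisfy Assumptions~\ref{as:model}--\ref{as:param} with $R=\Lambda=1$, $\App=0$ and $B$ independent of $T$, and have the following property. Every estimator of $J^*(0,0)$ from at most $\frac12e^{T/8}$ episodes has mean squared error at least $0.02$ in one of the models.
\end{proposition}

\section{Extensions}\label{sec:ext}

\subsection{Ambiguity beyond the KL divergence}\label{sec:robust}

Suppose that nature sees the action, adds a drift $\beta$ and replaces $\Sigma$ by $\Sigma'$, at a running cost $\mathfrak c$. The dynamic programming equation is then \eqref{eq:hjb} with
\[
G(\Sigma,z,M)=\inf_{\beta,\Sigma'}\big\{\beta\circ z+\tfrac12(\Sigma'-\Sigma)\circ M+\mathfrak c(\beta,\Sigma';\Sigma)\big\}.
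\]
A KL cost makes $G$ linear in $\Sigma$, so that a squared increment estimates it. In general it is nonlinear, but it can be evaluated at the estimate \eqref{eq:spot}.

\begin{assumption}\label{as:G}
The known penalty has the form $G=G_1(\Sigma,z,M)+G_2(\Sigma,\Pi z)$. For $S\in\mathcal S$ and $|z|,|M|\le B$, the functions $G_1,\partial_zG_1,\partial_MG_1,G_2$ are bounded by $B'$ and $B'$-Lipschitz, and
\[
\Sigma/B'\preceq\Sigma+2\partial_MG_1\preceq B'\Pi .
\]
\end{assumption}

\begin{theorem}\label{thm:robust}
In Case II, let $G$ satisfy Assumption~\ref{as:G}. Replace the last term of \eqref{eq:td} by $\Delta\,G(\hat\Sigma_k(a_k),\nabla J^{\theta_n},\nabla^2J^{\theta_n})$, with derivatives taken at $(t_k,X_k)$. Then Theorem~\ref{thm:main}, Proposition~\ref{prop:mono} and the bound on $Q$ in Theorem~\ref{thm:policy}(b) remain true, with constants depending on $B'$ in place of $\epsilon$.
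\end{theorem}

The following penalties, with $\varrho>0$, are included.
\begin{itemize}
\item The drift ambiguity of Chen and Epstein (2002), $G=-\varrho\sqrt{z^\top\Sigma z}$, when $\Sigma\succeq B^{-1}\Pi$ on $\mathcal S$.
\item The penalty $G=-\varrho|z|$, when $\Pi=I$. It arises from Wasserstein balls (Bartl et al., 2021).
\item Volatility ambiguity, where nature mixes variance multipliers $s_1,\dots,s_\ell>0$ at an entropic cost. Here $G=-\varrho\log\big(\ell^{-1}\sum_j e^{-(s_j-1)\Sigma\circ M/(2\varrho)}\big)$.
\end{itemize}

\subsection{Fast rates without identifiability}

The online Newton step of Hazan et al.\ (2007) removes the condition on the Gram matrices. Let the parametrization be affine, with $\vartheta=(\theta,\psi)\in\mathbb R^p$. Put $F_n=(\xi_n,\eta\zeta_n)$ and $M_n=I+\gamma\sum_{i\le n}F_iF_i^\top$. In Step 4, let $\vartheta_{n+1}$ be the projection of $\vartheta_n+M_n^{-1}F_n$ onto $\Theta\times\Psi$ in the norm defined by $M_n$.

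\begin{theorem}\label{thm:newton}
In the setting of Theorem~\ref{thm:main} or~\ref{thm:robust}, with $\Delta_n=\Delta$, there is a constant $\gamma>0$ with the same dependence as $C$ such that
\[
\frac1N\sum_{n=1}^N\E[\Err_n]\le Ce^{\kappa T}\Big(\frac{R^2+p\log(1+N)}N+\App+\tau\Big).
\]
\end{theorem}

\section{Applications}\label{sec:app}

Let $J^0$ be a known function such that $(J^0,0)$ is regular. For bounded $h$ one can take $J^0=0$. In this section $B$ may be enlarged, which preserves Assumptions~\ref{as:model} and~\ref{as:data}.

\subsection{Wide neural networks}

I use the linearization device of Cai et al.\ (2019). Let $\varsigma$ be a smooth activation, and let the input map $\iota$ be bounded with all its derivatives. Take
\[
J^\theta=J^0+\ell^{-1/2}\sum_{j=1}^\ell s_j\,\varsigma\big(\theta_j\circ\iota(t,x)\big),\qquad s_j=\pm1 .
\]
The initial weights lie in the unit ball and are paired so that the sum vanishes. The set $\Theta$ is the ball of diameter $R$ around them. Define $f^\psi$ in the same way, without $J^0$ and with an input map $\iota(t,x,a)$.

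On bounded sets, $\theta_j\mapsto\varsigma(\theta_j\circ\iota)$ has bounded first and second derivatives as a map into $C_b^3$. By Cauchy--Schwarz, the networks and their tangent functions are bounded in $C_b^3$ uniformly in $\ell$, and their parameter gradients are uniformly bounded. By Taylor's formula, a tangent function differs from the network at $\bar\theta$ by $O(\ell^{-1/2})$ in $C_b^3$.

Assumption~\ref{as:param} therefore holds with $B$ independent of the width and $\App\le2\App_0+O(1/\ell)$. Here $\App_0$ bounds the mean squared residual, including the terminal term, of any one pair of networks in $\Theta\times\Psi$.

\subsection{Growing dictionaries}

No parametric form is needed for consistency. Let $\mathcal V_1\subset\mathcal V_2\subset\cdots$ be finite-dimensional subspaces of $C_c^\infty([0,T]\times\mathbb R^d)$ whose union is dense in the $C^3$ norm. Let the critic range over $J^0+\mathcal V_j$. Let the actor be an element of $\mathcal V_j$ on each dyadic cell of level $j$ in $\A$, or for each action if $\A$ is finite. Scale the bases so that the feature vectors have norm at most one, and let $\Theta,\Psi$ be the compact convex sets of coefficients that give regular pairs.

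To approximate the solution, cut off and mollify the bounded functions $J^*-J^0$ and $f^*$, average the latter over cells, and approximate the results in $C^3$. These operations increase the regularity constants by a bounded factor. The residuals stay bounded and tend to zero in $L^2(\dd a)$, locally uniformly in $(t,x)$, and so does the terminal error.

Since the states have bounded second moments, $\App\to0$ as $j\to\infty$ for one sufficiently large $B$, and hence for one $\kappa_0$. By Theorems~\ref{thm:main} and~\ref{thm:policy}, the expected gap of a uniformly chosen iterate can be made arbitrarily small in every model satisfying Assumptions~\ref{as:model} and~\ref{as:data}.

\subsection{Merton's problem with stochastic volatility}

Let $Y$ be log-wealth, $F$ a factor and $a\in[0,1]$ the fraction of wealth in the stock:
\[
\dd Y=\big(r_0+a\,e(F)-\tfrac12a^2s(F)^2\big)\dd t+a\,s(F)\dd W^1,\qquad \dd F=k(F)\dd t+\dd W^2 .
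\]
The Brownian motions have correlation $\varrho$. The unknown functions $e,s,k$ are bounded with all their derivatives, and $\inf s>0$. Power utility with risk aversion $1-\epsilon$ corresponds to $h=Y$ and no running reward.

The matrix $\Sigma$ is singular at $a=0$, but $\det\int\Sigma\,\dd a=s^2(\frac13-\frac{\varrho^2}4)\ge s^2/12$. By Lemma~\ref{lem:density}, Case II holds with $\Pi=I$ under uniform behavior and a Laplace initial law. Moreover, $J^*=Y+\phi(t,F)$, where $\phi$ solves a semilinear heat equation. The $F$-derivative of its smooth Hamiltonian grows at most linearly in $\partial_F\phi$. The maximum principle bounds $\partial_F\phi$, and Schauder estimates then give Assumption~\ref{as:model}. With a growing dictionary, Algorithm 1 thus learns a nearly optimal policy without any parametric assumption on $e$, $s$ or $k$.

\section{Discussions}\label{sec:disc}

The martingale characterization of the q-function holds for all test functions, but their choice decides whether learning is stable. The effect of an action splits into two parts. A drift in the directions of the noise must be learned over many episodes, and the noise itself keeps that learning stable. A change of volatility or of a noise-free velocity can destabilize a fitted q-function, but it can be measured within one episode. Treating the two parts differently gives global convergence.

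The results have limits. The coefficients are bounded and the value function is smooth. In Case II the data must come from a Markov behavior policy with a spread-out state law, and the time step must be small enough for \eqref{eq:spot} to be accurate. Neural networks are covered only near their initialization. Finally, the time weight requires a finite horizon, so the convergence of ergodic q-learning remains open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}.

Bartl, D., Eckstein, S., Kupper, M. (2021). Limits of random walks with distributionally robust transition probabilities. \emph{Electron. Commun. Probab.} 26.

Bayraktar, E., Kara, A. D., Pradhan, S., Y\"uksel, S. (2026). Reinforcement learning for discounted and ergodic control of diffusion processes. arXiv:2603.13155.

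Blanchet, J., Hao, L., Xu, R. (2026). Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.

Cai, Q., Yang, Z., Lee, J. D., Wang, Z. (2019). Neural temporal-difference learning converges to global optima. \emph{NeurIPS}.

Chen, Z., Epstein, L. (2002). Ambiguity, risk, and asset returns in continuous time. \emph{Econometrica} 70.

El Karoui, N., Peng, S., Quenez, M. C. (1997). Backward stochastic differential equations in finance. \emph{Math. Finance} 7.

Hazan, E., Agarwal, A., Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.} 69.

Huang, Y., Jia, Y., Zhou, X. Y. (2024). Sublinear regret for a class of continuous-time linear-quadratic reinforcement learning problems. arXiv:2407.17226.

Jacod, J., Rosenbaum, M. (2013). Quarticity and other functionals of volatility: Efficient estimation. \emph{Ann. Statist.} 41.

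Jia, Y. (2024). Continuous-time risk-sensitive reinforcement learning via quadratic variation penalty. arXiv:2404.12598.

Jia, Y., Zhou, X. Y. (2023). q-Learning in continuous time. \emph{J. Mach. Learn. Res.} 24.

Krylov, N. V. (1996). \emph{Lectures on Elliptic and Parabolic Equations in H\"older Spaces}. AMS.

Kunita, H. (1990). \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press.

Ma, J., Wang, G., Zhang, J., Zhou, X. Y. (2026). Learning to solve stochastic controls with unknown drifts and running rewards: Theory, algorithms and convergence. arXiv:2609.14972.

Mou, W. (2026). Continuous-time reinforcement learning: Ellipticity enables model-free value function approximation. arXiv:2602.06930.

Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19.

Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

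\emph{Policy iteration convergence for exploratory stochastic control with controlled diffusion}. arXiv:2612.40236.

Robbins, H., Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}.

Sutton, R. S., Mahmood, A. R., White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. \emph{J. Mach. Learn. Res.} 17.

Tang, W., Zhou, X. Y. (2024). Regret of exploratory policy improvement and q-learning. arXiv:2411.01302.

Tsitsiklis, J. N., Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control} 42.

Wang, H., Zariphopoulou, T., Zhou, X. Y. (2020). Reinforcement learning in continuous time and space: A stochastic control approach. \emph{J. Mach. Learn. Res.} 21.

Zhu, Y. (2024). PhiBE: A PDE-based Bellman equation for continuous time policy evaluation. arXiv:2405.12535.
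\par}

\appendix
\section{Computations in Examples}

\subsection{Example \ref{eg:one}}
Here $J^*=x-2(1-t)$ and $q=0$. With $\phi=(1-t)(1-\sin x)$, the residual of $J^\theta$ is $\theta(\mathcal L\phi-4\phi_x)-2\theta^2\phi_x^2$. Multiply it by $\phi$ and integrate. This gives $c_2=2\E\int_0^1\phi\phi_x^2\dd t>0$. By It\^o's formula for $\phi^2$ and the identity $\E[(1-\sin W_t)\cos W_t]=e^{-t/2}$,
\[
c_1=-\tfrac12-\tfrac12\E\int_0^1\phi_x^2\dd t+4\int_0^1(1-t)^2e^{-t/2}\dd t\ge-\tfrac23+\tfrac43e^{-1/2}>0 .
\]

\subsection{Example \ref{eg:two}}
The mean action under $\pi^*$ is $-0.85$. To first order, the residual is
\[
\theta\big(\partial_t\phi-\tfrac12j^2\Sigma(a)\phi\big)-\psi(a+0.85)\phi .
\]
The uniform averages of $\Sigma$, $a\Sigma$ and $a^2$ are $7$, $6$ and $\frac23$. Test against $w\phi$ and $wa\phi$, and divide by $\E\int w\phi^2\dd t$. The Jacobian is
\[
\begin{pmatrix}\omega_j-\frac72j^2&-0.85\\-3j^2&-\frac23\end{pmatrix},\qquad \omega_j=\frac{\E\int w\phi\,\partial_t\phi\,\dd t}{\E\int w\phi^2\dd t},
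\]
with determinant $-\frac23\omega_j-\frac{13}{60}j^2$. Since $\E\cos^2(jX_t)\to\frac12$, the sequence $\omega_j$ is bounded. The determinant is therefore negative for large $j$. Using $\partial_\psi q^\psi=(a+0.85)\phi$ in place of $a\phi$ is a row operation, and learning rates multiply rows by positive numbers. Neither changes the sign.

\section{Proof of Statements}

Positive constants $c,C$ may change from line to line. The QV penalty satisfies Assumption~\ref{as:G}, so I treat a general $G$ throughout Case II. This proves Theorem~\ref{thm:robust} together with the other statements. Note that $\sqrt\Delta\le\tau$, and that $\sum_{k<K}w_k\Delta\le1/\kappa\le1$ for $\kappa\ge1$.

\subsection{Proof of Lemma \ref{lem:density}}
The actions are independent of $(X_0,W)$, so condition on them. The state equation then generates a flow of $C^2$ diffeomorphisms. Its inverse $Y(x)$ at time $t_k$ solves a backward It\^o equation whose coefficients, up to sign, are $\sigma$ and $b-\sum_j(\sigma_j\circ\nabla)\sigma_j$, where $\sigma_j$ are the columns of $\sigma$ (Kunita, 1990, Chapter 4).

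These coefficients are bounded with three bounded derivatives. Hence all moments of $e^{|Y(x)-x|}$, $\nabla Y$, $\nabla^2Y$ and $1/\det\nabla Y$ are bounded uniformly in $x$, $k$ and the actions. The conditional density of $X_k$ is $\rho(x)=\E[\rho_0(Y(x))\det\nabla Y(x)]$, and $|\log\rho_0(Y(x))-\log\rho_0(x)|\le C|Y(x)-x|$. H\"older's inequality gives $|\nabla\rho|\le C\rho_0$, and Jensen's inequality gives $\rho\ge c\rho_0$. Both bounds survive averaging over the actions.\qed

\subsection{Preliminary estimates}

Let $\E_k$ denote expectation given the history up to and including $(X_k,a_k)$. Call $u\in C^{1,2}$ \emph{admissible} if $\nabla u\in\Lip_C$ and if $\partial_tu,\nabla^2u$ are bounded and $\frac12$-H\"older, with constant $C$, for the distance $|x-y|+|t-s|^{1/2}$. The first components of regular pairs, and their differences, are admissible.

Write $u_k=u(t_k,X_k)$. For $s\in[t_k,t_{k+1}]$ one has $\E_k|X_s-X_k|^2\le C\Delta$. It\^o's formula and the Burkholder--Davis--Gundy inequality then give
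\begin{equation}\label{eq:step}
\begin{gathered}
\E_k[u_{k+1}-u_k]=\Delta\,\mathcal L^{a_k}u+O(\Delta^{5/4}),\\
\E_k[(u_{k+1}-u_k)^2]=\Delta|\sigma^\top\nabla u|^2+O(\Delta^{3/2}),\qquad \E_k[(u_{k+1}-u_k)^4]\le C\Delta^2 .
\end{gathered}
\end{equation}
For bounded functions $H,H'$ of $a$, and $H_s=H'+s(H-H')$, differentiation in $s$ gives
\begin{equation}\label{eq:lse}
\lse(H)-\lse(H')=\int\bar\pi\,(H-H')\dd a,\qquad \bar\pi=\int_0^1e^{(H_s-\lse(H_s))/\lambda}\dd s .
\end{equation}
Here $\bar\pi$ is a probability density with $c\le\bar\pi\le C$. If $H$ and $H'$ are Lipschitz in $x$ uniformly in $a$, so is $\bar\pi$.

\begin{lemma}\label{lem:td}
Consider a regular pair. Let the actions be drawn from densities between $c$ and $C$, which may depend on the whole history. In Case II,
\[
\E\int\big(\hat q_k(a)-q(t_k,X_k,a)\big)^2\dd a\le C\tau\qquad\text{for }k\ge L .
\]
In both cases, for $k<K$ and $\kappa\ge1$,
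\[
\E_k[\delta_k]=\Delta(\D+e_k),\qquad |\D|+|e_k|\le C,\qquad \|e\|^2\le C\tau,\qquad \E_k[\delta_k^2]\le C\Delta .
\]
\end{lemma}

\begin{proof}
In Case I the claims follow from \eqref{eq:step}. In Case II, fix $a$ in a cell $\mathcal C$ and view \eqref{eq:spot} as an average of $L$ terms. Recall that $(I-\Pi)\sigma=0$. Given the history before $a_i$ is drawn, the $i$-th term has mean $S(t_i,X_i,a)+O(\sqrt\Delta+\sqrt\tau)$. Its second moment is at most $C/\mu_i(\mathcal C)\le C\tau^{-m/2}$.

The centered terms are orthogonal, and $\E|S(t_i,X_i,a)-S(t_k,X_k,a)|^2\le CL\Delta$. Projection onto $\mathcal S$ does not increase the error. Hence
\[
\E|\hat S_k(a)-S(t_k,X_k,a)|^2\le C\big(\tau^{-m/2}/L+\tau+L\Delta\big)\le C\tau .
\]
Since $\Gamma$ is Lipschitz in $S$, the first claim follows from \eqref{eq:lse}. By \eqref{eq:step},
\[
|e_k|\le C\Big(\Delta^{1/4}+|\hat S_k-S|(a_k)+\int|\hat S_k-S|\dd a\Big)\le C .
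\]
The indices $k<L$ contribute at most $CL\Delta\le C\tau$ to $\|e\|^2$, and the others at most $C\tau$. The remaining bounds follow from \eqref{eq:res} and \eqref{eq:step}.
\end{proof}

The next lemma is a G\aa rding inequality for an operator that need not be the generator of the data. A superscript $\mu$ denotes an average over $\mu(\cdot|t,x)$.

\begin{lemma}\label{lem:garding}
Let $u$ be admissible and $1\le\kappa\le1/\Delta$. In Case I, let $A=\frac12\Sigma$ and $\beta=b^\mu+\sigma\beta_1$, with $\beta_1(t,x)$ bounded. In Case II, let $A(t,x)$ and $\beta(t,x)$ be bounded and Lipschitz in $x$, with $c\Pi\preceq A\preceq C\Pi$. Then
\[
\langle u,\partial_tu+A\circ\nabla^2u+\beta\circ\nabla u\rangle\le\tfrac12U_K-\tfrac14w_0U_0-\big(\tfrac\kappa4-C\big)\|u\|^2-c\|\sigma^\top\nabla u\|^2+C\sqrt\Delta,
\]
with constants independent of $\kappa$, $\Delta$ and $T$.
\end{lemma}

\begin{proof}
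All $U_k$ are finite because $u$ is Lipschitz in $x$. Use $u_{k+1}^2-u_k^2=2u_k(u_{k+1}-u_k)+(u_{k+1}-u_k)^2$, the expansions \eqref{eq:step}, and $C\Delta^{5/4}|u_k|\le\Delta u_k^2+C\Delta^{3/2}$. This gives
\[
U_{k+1}-U_k\ge\Delta\,\E\big[2u\mathcal L^\mu u+|\sigma^\top\nabla u|^2\big]-\Delta U_k-C\Delta^{3/2}.
\]
Since $\kappa\Delta\le1$, one has $w_k-w_{k-1}\ge\frac12\kappa\Delta w_k$. Summation by parts yields
\[
\sum_{k<K}w_k(U_{k+1}-U_k)\le U_K-\tfrac12w_0U_0-\tfrac\kappa2\|u\|^2 .
\]
Combining the two inequalities,
\begin{equation}\label{eq:energy}
\langle u,\mathcal L^\mu u\rangle\le\tfrac12U_K-\tfrac14w_0U_0-\big(\tfrac\kappa4-\tfrac12\big)\|u\|^2-\tfrac12\|\sigma^\top\nabla u\|^2+C\sqrt\Delta .
\end{equation}
In Case I the operator equals $\mathcal L^\mu u+\beta_1\circ\sigma^\top\nabla u$, and Young's inequality finishes the proof.

In Case II it equals $\mathcal L^\mu u+A_1\circ\nabla^2u+\beta_2\circ\nabla u$, where $A_1=A-\frac12\Sigma^\mu$ and $\beta_2=\beta-b^\mu$. Both are bounded and Lipschitz in $x$, and $A_1=\Pi A_1\Pi$. Integrate by parts against $\rho_k$:
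\begin{align*}
\E[u\,A_1\circ\nabla^2u]&=-\E[\nabla u^\top A_1\nabla u]-\E\big[u\,(\operatorname{div}A_1+A_1\nabla\log\rho_k)\circ\nabla u\big],\\
\E[u\,\beta_2\circ\nabla u]&=-\tfrac12\E\big[u^2(\operatorname{div}\beta_2+\beta_2\circ\nabla\log\rho_k)\big].
\end{align*}
There are no boundary terms, because the fields $\rho_kuA_1\nabla u$ and $\rho_ku^2\beta_2$ and their divergences are integrable. The vector $\operatorname{div}A_1+A_1\nabla\log\rho_k$ is bounded and lies in the range of $\Pi$. After summation over $k$, the two terms therefore contribute at most
\[
\tfrac12\|\sigma^\top\nabla u\|^2-\langle\nabla u,A\nabla u\rangle+C\|u\|\,\|\Pi\nabla u\|+C\|u\|^2 .
\]
The first term cancels its counterpart in \eqref{eq:energy}. The second is at most $-c\|\Pi\nabla u\|^2$. Young's inequality and $\Sigma\preceq B\Pi$ finish the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mono}}

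Put $\mathcal N=\|\sigma^\top\nabla u\|$. In Case II, $\Sigma^\mu\succeq(B\Lambda)^{-1}\Pi$, so $\|\Pi\nabla u\|\le C\mathcal N$.

\emph{Stage 1: the critic.} Let $\Gamma,\Gamma'$ be the values of $\Gamma$ for $J,J'$. By \eqref{eq:res} and \eqref{eq:lse},
\[
(\D-\D')^\mu=\partial_tu+(\Pi b^\mu)\circ\nabla u+\int\bar\pi\,(\Gamma-\Gamma')\dd a+\int\bar\pi\,g^\circ\dd a .
\]
The last term has norm at most $C\|g^\circ\|$, since $\bar\pi\le C\mu$.

In Case I, $\Gamma-\Gamma'=\frac12\Sigma\circ\nabla^2u+\frac\epsilon2(\nabla J+\nabla J')^\top\Sigma\nabla u$. The first three terms thus have the form required by Lemma~\ref{lem:garding}.

In Case II, let $\overline{\partial_MG_1}$ and $\overline{\partial_zG_1}$ be the averages of the derivatives along the segment from $(\nabla J',\nabla^2J')$ to $(\nabla J,\nabla^2J)$. Set
\[
A=\int\bar\pi\big(\tfrac12\Sigma+\overline{\partial_MG_1}\big)\dd a,\qquad \beta=\Pi b^\mu+\int\bar\pi\big(v+\overline{\partial_zG_1}\big)\dd a .
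\]
The first three terms equal $\partial_tu+A\circ\nabla^2u+\beta\circ\nabla u+O(|\Pi\nabla u|)$, where the remainder comes from $G_2$. Regularity of the pairs makes $\bar\pi$, $A$ and $\beta$ bounded and Lipschitz in $x$. Since $\bar\pi\ge c$, Assumptions~\ref{as:data} and~\ref{as:G} give $c\Pi\preceq A\preceq C\Pi$.

In both cases, Lemma~\ref{lem:garding} gives constants $0<c_1\le1\le C_1$ such that
\[
\langle u,\D-\D'\rangle-U_K\le-\tfrac12U_K-\tfrac14w_0U_0-\big(\tfrac\kappa4-C_1\big)\|u\|^2-c_1\mathcal N^2+C_1\|u\|\big(\mathcal N+\|g^\circ\|\big)+C_1\sqrt\Delta .
\]

\emph{Stage 2: the actor.} Put $b_0=0$ in Case II. By \eqref{eq:res}, $\D-\D'$ equals $\Pi(b-b_0)\circ\nabla u-g^\circ$ plus a function of $(t,x)$. The latter is orthogonal to $g^\circ$, and it contains all second derivatives of $u$. In both cases $\|\Pi(b-b_0)\circ\nabla u\|\le C\mathcal N$. After enlarging $C_1$,
\[
\langle g^\circ,\D-\D'\rangle\le-\tfrac12\|g^\circ\|^2+C_1\mathcal N^2 .
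\]

\emph{Stage 3: the sum.} Take $\eta=c_1/(4C_1)$. Young's inequality gives
\[
C_1\|u\|\big(\mathcal N+\|g^\circ\|\big)\le\tfrac{c_1}4\mathcal N^2+\tfrac\eta4\|g^\circ\|^2+C_1^2\big(c_1^{-1}+\eta^{-1}\big)\|u\|^2 .
\]
Add $\eta$ times the bound of Stage 2 to that of Stage 1. The claim follows with $c=\eta/4$ and $\kappa_0=4\big(1+C_1+C_1^2(c_1^{-1}+\eta^{-1})\big)$.\qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:newton}}

Let $\E^n$ denote expectation given the first $n-1$ episodes. Let $P_n=(J^{\theta_n},f^{\psi_n})$, let $\bar P_n$ be its tangent pair, and let $P^*=(J^*,f^*)$. The difference $P_n-\bar P_n$ has components $u=\partial_\theta J^{\theta_n}\circ(\theta_n-\bar\theta)$ and $g=\partial_\psi f^{\psi_n}\circ(\psi_n-\bar\psi)$. Hence
\[
Y_n:=\xi_n\circ(\theta_n-\bar\theta)+\eta\,\zeta_n\circ(\psi_n-\bar\psi)=\sum_{k<K}w_k(u+\eta g^\circ)(t_k,X_k,a_k)\,\delta_k+u_K\delta_K .
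\]
Write $\bar\delta=h(X_K)-\bar J(T,X_K)$, so that $\delta_K=\bar\delta-u_K$. By Lemma~\ref{lem:td},
\[
\E^n[Y_n]=\langle u+\eta g^\circ,\D-\bar\D\rangle-U_K+\langle u+\eta g^\circ,\bar\D+e\rangle+\E^n[u_K\bar\delta].
\]
Put $\En_n=\En(P_n,\bar P_n)$. Proposition~\ref{prop:mono} and Young's inequality give
\begin{equation}\label{eq:drift}
\E^n[Y_n]\le-c\,\En_n+C(\App+\tau_n).
\end{equation}

Next split $\delta_k$ into its conditional mean, which is $O(\Delta)$, and a martingale difference, whose conditional variance is $O(\Delta)$. Apply Cauchy--Schwarz to the means and orthogonality to the differences. Since $|\delta_K|\le B$,
\begin{equation}\label{eq:var}
\E^n\big[|\xi_n|^2+|\zeta_n|^2\big]\le C,\qquad \E^n[Y_n^2]\le C\,\En_n .
\end{equation}

Now apply Proposition~\ref{prop:mono} to $\bar P_n$ and $P^*$, whose residual is zero. With $\bar\En=\En(\bar P_n,P^*)$, it gives
\[
c\,\bar\En\le C\sqrt{\Delta_n}+\App+C\sqrt{\App\cdot\bar\En},
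\]
so $\bar\En\le C(\App+\tau_n)$. The square root of $\En$ obeys the triangle inequality, and $w_k\ge e^{-\kappa T}$. Therefore
\begin{equation}\label{eq:err}
\Err_n\le Ce^{\kappa T}(\En_n+\App+\tau_n).
\end{equation}

\emph{Theorem~\ref{thm:main}(i).} Let $V_n=|\theta_n-\bar\theta|^2+\eta|\psi_n-\bar\psi|^2$. The two projections are nonexpansive, so \eqref{eq:drift} and \eqref{eq:var} give
\begin{equation}\label{eq:rec}
\E^n[V_{n+1}]\le V_n-c\,\alpha_n\En_n+C\alpha_n(\App+\tau_n)+C\alpha_n^2 .
\end{equation}
Sum over $n\le N$, and use $V_1\le2R^2$ and \eqref{eq:err}.

\emph{Theorem~\ref{thm:main}(ii).} Here one may take $\App=0$, and $\En_n\ge e^{-\kappa T}\Err_n\ge c_0e^{-\kappa T}V_n$. For $\alpha\ge2e^{\kappa T}/(cc_0)$, \eqref{eq:rec} becomes
\[
\E^n[V_{n+1}]\le(1-2/n)V_n+C'/n^2 .
\]
By induction, $\E[V_n]\le\max(C',4R^2)/n$ for $n\ge2$. The process $V_n+C'\sum_{i\ge n}i^{-2}$ is a nonnegative supermartingale, as in Robbins and Siegmund (1971). So $V_n$ converges almost surely, and the limit is zero by Fatou's lemma.

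\emph{Theorem~\ref{thm:newton}.} Write $|y|_M^2=y^\top My$. The update gives
\[
|\vartheta_{n+1}-\bar\vartheta|_{M_n}^2\le|\vartheta_n-\bar\vartheta|_{M_{n-1}}^2+2Y_n+\gamma Y_n^2+F_n^\top M_n^{-1}F_n .
\]
For a small constant $\gamma$, \eqref{eq:drift} and \eqref{eq:var} imply $\E^n[2Y_n+\gamma Y_n^2]\le-c\,\En_n+C(\App+\tau)$. Also,
\[
\gamma F_n^\top M_n^{-1}F_n=1-\frac{\det M_{n-1}}{\det M_n}\le\log\frac{\det M_n}{\det M_{n-1}} .
\]
By Jensen's inequality and \eqref{eq:var}, $\E\log\det M_N\le p\log(1+CN)$. Sum over $n\le N$ and use \eqref{eq:err}.\qed

\subsection{Proof of Theorem \ref{thm:policy}}

\emph{Stage 1: the q-function.} By \eqref{eq:lse}, $q-q^*=H-H^*-\int\bar\pi(H-H^*)\dd a$. In Case I this gives $Z\le C\int(g^\circ)^2\mu\,\dd a$, so $Q\le C\,\Err$. In Case II, $\partial_M\Gamma=\Pi\,\partial_M\Gamma\,\Pi$, and hence
\[
Z\le C\Big(\int(g^\circ)^2\mu\,\dd a+|\nabla u|^2+|\nabla(\Pi\nabla u)|^2\Big).
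\]
If a scalar function $\varphi$ has a bounded Lipschitz gradient, integration by parts against $\rho_k$ gives $\E|\nabla\varphi(X_k)|^2\le C\,\E|\varphi(X_k)|$. Apply this to $u$ and to the components of $\Pi\nabla u$. It follows that $Q\le C(\Err+\sqrt{\Err})$. Since $Q\le C$, also $Q\le C\sqrt{\Err}$.

\emph{Stage 2: the value.} Run $\hat\pi_k=e^{\hat q_k/\lambda}$ from $x$, and let $\mathcal M=\int(\nabla J^*)^\top\sigma\,\dd W$. By It\^o's formula and \eqref{eq:hjb}, the total regularized reward equals
\[
J^*(0,x)+\mathcal M_T-\tfrac\epsilon2\langle\mathcal M\rangle_T+\mathcal I,\qquad \mathcal I=\int_0^Tq^*(t,X_t,a_t)\dd t-\sum_{k<K}\Delta\,\hat q_k(a_k).
\]
Let $\tilde\E$ be expectation under the density $\exp(\epsilon\mathcal M_T-\frac{\epsilon^2}2\langle\mathcal M\rangle_T)$. By Girsanov's theorem, the drift becomes $\tilde b=b+\epsilon\Sigma\nabla J^*$. The sampling rules for the actions and the spot characteristics are unchanged, so the first claim of Lemma~\ref{lem:td} holds under $\tilde\E$. Since $\mathcal I$ is bounded,
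\[
\Gap(x)=\big|\epsilon^{-1}\log\tilde\E e^{\epsilon\mathcal I}\big|\le C\,\tilde\E|\mathcal I|,
\]
with the usual reading at $\epsilon=0$.

In $\mathcal I$, freeze $(t,X_t)$ at the grid points, and then replace each $(q^*-\hat q_k)(a_k)$ by its conditional mean. Each operation costs $O(\sqrt\Delta)$ in $L^1$. That conditional mean is $-\lambda\,\mathrm{KL}(\hat\pi_k\|\pi^*)$, and
\[
\lambda\,\mathrm{KL}(\hat\pi_k\|\pi^*)\le\int(\hat\pi_k-\pi^*)(\hat q_k-q^*)\dd a\le C\int(\hat q_k-q^*)^2\dd a .
\]
With $\mathcal Z=\sum_{k<K}\Delta Z(t_k,X_k)$, Lemma~\ref{lem:td} now gives
\begin{equation}\label{eq:gap}
\Gap(x)\le C\big(\tilde\E[\mathcal Z]+\tau\big).
\end{equation}
In the setting of (c), finite dimensionality gives $\sup Z\le C'V_n$. This proves (c).

\emph{Stage 3: Case I.} Draw the initial state from $\nu$. Let $\E^0$ refer to $\dd X=b_0\dd t+\sigma\dd W$, whose law is unique. Both the behavior dynamics and the dynamics under $\tilde\E$ reduce to this equation by a Girsanov transform with a bounded kernel. The densities and their inverses have all moments. As $\mathcal Z$ is a bounded function of the state path, two applications of H\"older's inequality give
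\[
\tilde\E[\mathcal Z]\le C_\gamma\big(\E^0[\mathcal Z]\big)^{\sqrt\gamma}\le C_\gamma Q^\gamma .
\]

\emph{Stage 4: Case II.} A fixed ball has mass at least $\frac12$ under every $\rho_k$, so $\rho_k(y)\ge ce^{-B|y|}$. The function $\sqrt Z$ is bounded and Lipschitz in $x$. Hence $Z(t_k,\cdot)\ge\frac14Z(t_k,y)$ on a ball of radius $c\sqrt{Z(t_k,y)}\le1$ around $y$, and
\[
Z(t_k,y)^{1+d/2}\le Ce^{B|y|}\,\E[Z(t_k,X_k)].
\]
Since $\tilde\E e^{B|X_k|}\le C_x$, Jensen's inequality gives $\tilde\E[\mathcal Z]\le C_xQ^{2/(d+2)}$.

Finally, let $\Pi=I$ and $\pi=e^{q/\lambda}$, and draw the initial state from $\nu$. Consider
\[
\partial_t\phi+\tfrac12\Sigma^\pi\circ\nabla^2\phi+\tilde b^\pi\circ\nabla\phi=-Z,\qquad \phi(T,\cdot)=0 .
\]
This equation is uniformly parabolic, with coefficients and source in $\Lip_C$. By Schauder theory (Krylov, 1996, Chapter 9), it has a solution with bounded $C^{5/4,5/2}$ norm, which is therefore admissible. Sum the first expansion in \eqref{eq:step} under $\tilde\E$, and replace $\hat\pi_k$ by $\pi$ using Lemma~\ref{lem:td}. This gives
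\[
\tilde\E[\mathcal Z]=\E[\phi(0,X_0)]+O(\sqrt\tau).
\]
Apply Lemma~\ref{lem:garding} to $\phi$, with a large constant $\kappa$. One may assume $\kappa\Delta\le1$, since the claim is trivial otherwise. The left side of that lemma is $-\langle\phi,Z\rangle$, and $U_K=0$. By Young's inequality and the boundedness of $Z$,
\[
\E[\phi(0,X_0)^2]\le C\big(\|Z\|^2+\sqrt\Delta\big)\le C(Q+\tau).
\]
Together with \eqref{eq:gap}, this completes (b).\qed

\subsection{Proof of Proposition \ref{prop:lower}}

Take one action, $X=W$ and $r=0$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In model $j\in\{0,1\}$, let $h_j(x)=x-j\chi(-x-T/2)$. A Gaussian change of variables gives the value function
\[
J_j(t,x)=x-\tfrac12(T-t)-\log\E\exp\big\{j\,\chi\big(T/2-t-x-W_{T-t}\big)\big\}.
\]
The expectation lies in $[1,e]$, and its derivatives of every order are bounded independently of $T$. The class $J_0+\theta(J_1-J_0)$, $\theta\in[0,1]$, with $f=0$, therefore satisfies the assumptions in both models.

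For $T\ge2$, $\chi(T/2-W_T)=1$ with probability at least $\frac12$. Hence $J_0(0,0)-J_1(0,0)\ge\log\frac{1+e}2>0.6$. The two models produce the same episode unless $W_T<-T/2$, which has probability at most $e^{-T/8}$. With at most $\frac12e^{T/8}$ episodes, the laws of the data are within $\frac12$ in total variation. In one of the models, any estimator thus errs by at least $0.3$ with probability at least $\frac14$.\qed

\end{document}
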